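# A Short Proof of a Sharp Upper Bound on Scalar Quantization Error for Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for every log-concave probability density $f_X$ on $\mathbb{R}$ and every $k\ge 1$, the optimal mean-squared error of a $k$-level quantizer satisfies

$$\mathcal{C}(f_X,k)\;\le\;\frac{C^3}{12k^2},\qquad C=\int f_X^{1/3}.$$

This implies the main theorem of Baghal [1], which assumes compact support and a boundary lower bound on $f_X$, and has an additional positive term on the right. The proof combines two elementary consequences of log-concavity into a pointwise estimate whose error term integrates to zero on each cell. As an application, we obtain the scalar bound used in TurboQuant [2] for every dimension $d\ge3$ and every bit-width.

## 1 Background

For a source $X$ with density $f_X$, the least mean-squared error achievable with $k$ reconstruction levels is the *Lloyd-Max cost*

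$$\mathcal{C}(f_X,k):=\inf_{c_1,\dots,c_k\in\mathbb{R}}\int \min_{i}\,(x-c_i)^2 f_X(x)\,dx. \tag{1}$$

Put $C=\int f_X^{1/3}$. The formula of Panter and Dite [3] gives $C^3/(12k^2)$ as the value of (1) to leading order as $k\to\infty$. The TurboQuant analysis [2] uses this expression as an upper bound at finite $k$, which requires a separate argument.

Baghal [1] gives the following finite-$k$ theorem. Let $f_X$ be log-concave with compact support $[a,b]$ and maximum $M=f_X(m)$. Suppose that, for some $\ell>0$ and $\beta\ge0$,

$$f_X(x)\ge \ell(x-a)^\beta \ \text{ on } [a,m],\qquad f_X(x)\ge \ell(b-x)^\beta \ \text{ on } [m,b]. \tag{2}$$

Then for every $k\ge1$,

$$\mathcal{C}(f_X,k)\;\le\;\frac{C^3}{12k^2}+\frac{M}{6}\left(\frac{C(3+\beta)}{3\ell^{1/3}}\right)^{9/(3+\beta)}k^{-9/(3+\beta)}. \tag{3}$$

The argument in [1], the only earlier one we know, divides the support into cells of equal $f_X^{1/3}$-mass and reconstructs at the conditional means. It bounds each conditional variance in terms of the cell width, using the Karlin–Novikoff theorem and a computation with truncated exponentials. It then estimates the total variation of $f_X$ and the width of the largest cell.

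We keep the partition but reconstruct at the point that *bisects the $f_X^{1/3}$-mass* of each cell. This is Bennett's companding quantizer [4] with the Panter–Dite point density. Its distortion on a cell can be bounded directly by the mass of the cell, so none of the three estimates above is needed.

The closest results we know to our one-cell bound are entropy–variance inequalities. For symmetric log-concave densities, $\mathrm{Var}(X)\le C^3/12$ is a case of a theorem of Madiman, Nayar and Tkocz [5], but the restriction of a density to a cell is usually not symmetric. Without symmetry, the theorem of Melbourne, Nayar and Roberto [6] and the monotonicity of Rényi entropy give the weaker bound $\mathrm{Var}(X)\le C^3/e^2$. Neither result is used below.

## 2 A Sharp Upper Bound

**Theorem 1.** *Let $f_X$ be a log-concave probability density on $\mathbb{R}$, and let $C=\int f_X^{1/3}$. For every $k\ge1$,*

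$$\mathcal{C}(f_X,k)\;\le\;\frac{C^3}{12k^2}. \tag{4}$$

*In particular, (3) holds whenever $f_X$ also has compact support and satisfies (2).*

The constant $1/12$ is sharp: for the uniform density on $[0,1]$, both sides of (4) equal $1/(12k^2)$. We obtain the theorem by applying the next statement to $g=f_X^{1/3}$ on each cell.

**Proposition 1.** *Let $g$ be positive and log-concave on an open interval $I$, with $h:=\int_I g<\infty$. Let $c\in I$ be the point that divides $I$ into two intervals of $g$-mass $h/2$. Then*

$$\int_I (x-c)^2g(x)^3\,dx\;\le\;\frac{h^3}{12}. \tag{5}$$

We prove this in two steps, working with the signed mass

$$U(x):=\int_c^x g(t)\,dt.$$

**Step 1: Bound the integrand in terms of $U$.**

**Lemma 1.** *In the setting of Proposition 1, there is a constant $\lambda\in\mathbb{R}$ such that*

$$(x-c)^2g(x)^2\;\le\;U(x)^2+\lambda\,U(x)^3\qquad\text{for all }x\in I. \tag{6}$$

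*Proof.* Both sides vanish at $c$, so let $x\ne c$. The concave function $\phi=\log g$ lies above its chords. Together with Jensen's inequality, this gives

$$\frac{U(x)}{x-c}=\int_0^1 e^{\phi((1-t)c+tx)}\,dt\;\ge\;\exp\int_0^1\big((1-t)\phi(c)+t\phi(x)\big)\,dt=\sqrt{g(c)g(x)}. \tag{7}$$

By concavity, $\phi$ is also locally Lipschitz, and its right derivative $\phi'$ is non-increasing. Hence

$$g(x)-g(c)=\int_c^x\phi'(t)g(t)\,dt\;\le\;\phi'(c)\,U(x). \tag{8}$$

This holds on both sides of $c$: when $x<c$, we have $\phi'\ge\phi'(c)$ on $[x,c]$, and the integral has reversed orientation. Applying the square of (7) and then (8),

$$(x-c)^2g(x)^2\;\le\;U(x)^2\,\frac{g(x)}{g(c)}\;\le\;U(x)^2\left(1+\frac{\phi'(c)}{g(c)}\,U(x)\right).$$

This is (6) with $\lambda=\phi'(c)/g(c)$.¹ □

**Step 2: Integrate over the cell.** By the choice of $c$, the function $U$ maps $I$ increasingly onto the symmetric interval $(-h/2,h/2)$. Multiply (6) by $g(x)$, integrate, and substitute $u=U(x)$, $du=g(x)\,dx$. The cubic term is odd, so

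$$\int_I(x-c)^2g(x)^3\,dx\;\le\;\int_{-h/2}^{h/2}\big(u^2+\lambda u^3\big)\,du=\frac{h^3}{12}.$$

This proves Proposition 1. □

*Proof of Theorem 1.* We may assume $C<\infty$. The function $g=f_X^{1/3}$ is positive and log-concave on the interior of the support of $f_X$, which is an interval. Cut this interval at $k-1$ points into open intervals $I_1,\dots,I_k$, each of $g$-mass $C/k$, and let $c_i$ bisect the $g$-mass of $I_i$. By (1) and Proposition 1,

$$\mathcal{C}(f_X,k)\;\le\;\sum_{i=1}^k\int_{I_i}(x-c_i)^2g(x)^3\,dx\;\le\;k\cdot\frac{(C/k)^3}{12}=\frac{C^3}{12k^2}.$$

The second term in (3) is positive, so (3) follows for every $k\ge1$.² □

---

¹ Both ingredients are standard. Inequality (7) is a Hermite–Hadamard inequality for log-concave functions. Inequality (8) is the tangent-line form of the concavity of $g\circ U^{-1}$; see Bobkov [7].

² This includes the case in which an end cell extends past the mode, where the width estimate (13) of [1] can fail. For $f_X(x)=1-|x|$ on $[-1,1]$ and $k=\ell=\beta=1$, that estimate reads $2\le 2^{3/4}$.

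## 3 Application to the Beta density

A coordinate of a uniformly random point on the unit sphere in $\mathbb{R}^d$ has density

$$f_X(x)=K(1-x^2)^{(d-3)/2}\ \text{ on }[-1,1],\qquad K=\frac{\Gamma(d/2)}{\sqrt{\pi}\,\Gamma((d-1)/2)}.$$

This density is log-concave for $d\ge3$, so only $C$ remains to be estimated. We have $C^3=KJ^3$, where

$$J=\int_{-1}^1(1-x^2)^{(d-3)/6}\,dx=\sqrt{\pi}\,\frac{\Gamma(d/6+1/2)}{\Gamma(d/6+1)}.$$

For $t>0$, log-convexity of $\Gamma$ gives $\Gamma(t+\tfrac12)\le\sqrt{t}\,\Gamma(t)=\Gamma(t+1)/\sqrt{t}$. We use this once for each factor.

| Factor | Value of $t$ | Upper bound |
|---|---|---|
| $K$ | $(d-1)/2$ | $\sqrt{(d-1)/(2\pi)}$ |
| $J$ | $d/6$ | $\sqrt{6\pi/d}$ |

Therefore $C^3\le\sqrt{d/(2\pi)}\,(6\pi/d)^{3/2}=6\sqrt3\,\pi/d$, and Theorem 1 yields

$$\mathcal{C}(f_X,k)\;\le\;\frac{\sqrt3\,\pi}{2d}\cdot\frac1{k^2}\qquad\text{for all } d\ge3,\ k\ge1.$$

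At bit-width $B$, that is, for $k=2^B$, this is the bound $\frac{\sqrt3\pi}{2d}\,4^{-B}$ used in the proof of [2, Theorem 1]. For comparison, [1] applies (3) with $\beta=(d-3)/2$. Its second term then has order $k^{-18/(d+3)}$, which decays more slowly than the first once $d>6$.
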